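# Minimax Estimation of the Hazard Rate of a System Built from Selected Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a series system has $m$ parts and that each part is available from $k\ge2$ brands with exponential lifetimes. For each part, $n\ge3$ units of every brand are tested, and the brand with the largest sample mean is installed. We estimate the hazard rate of the assembled system under the entropy loss. Adding the natural estimators of the selected hazard rates gives an inconsistent estimator. Over systems with effective size at least $M$, the minimax risk is shown to be $(C_{n,k}+o(1))\ln M/M$, where the constant is determined by near-ties in the selection. An explicit estimator attains this bound and is also locally asymptotically minimax. If all hazard rates lie in a known interval, the minimax order is $\sqrt{\ln m}/m$. Observing one further lifetime from each installed brand reduces the factor $\ln M$ to exactly the order $\ln\ln M$, and observing two removes it.

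## 1. Introduction

In estimation after selection, the same data are used to choose a population and to assess it. Jha, Mahapatra and Kayal [7] studied the hazard rate of the exponential population with the largest sample mean. Their motivation was that the selected unit goes into a larger system, whose hazard rate is the quantity finally needed. Their analysis concerns the single unit. In this paper we ask how well the hazard rate of the whole system can be estimated when every part has been selected in this way. The two problems differ because sampling errors average out over the parts, while selection biases do not.

Fix integers $n\ge3$ and $k\ge2$. For $j=1,\ldots,m$ and $i=1,\ldots,k$, let $Y^j_i$ be the total of $n$ lifetimes of brand $i$ of part $j$, whose hazard rate is $\sigma^j_i$. These totals are independent with densities $g(\cdot\,;\sigma^j_i)$, where
$$g(y;\theta)=\frac{\theta^n}{\Gamma(n)}y^{n-1}e^{-\theta y},\qquad y>0.$$
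Let $G(\cdot\,;\theta)$ be the corresponding distribution function. Brand $J_j=\arg\max_iY_i^j$ is installed, so the series system has hazard rate
$$\Lambda=\sum_{j=1}^m\sigma^j_{J_j}.$$
At the array $\boldsymbol\sigma=(\sigma^1,\ldots,\sigma^m)$, the entropy risk of an estimator $\delta$ is
$$R(\boldsymbol\sigma,\delta)=E\Big[\frac{\delta}{\Lambda}-\ln\frac{\delta}{\Lambda}-1\Big].$$

For a single part we drop the index $j$, and define
$$\mu(\sigma)=E_\sigma\sigma_J,\qquad D(\sigma)=\sum_{i<l}\int_0^\infty \frac{g(y;\sigma_i)g(y;\sigma_l)}{y}\prod_{h\ne i,l}G(y;\sigma_h)\,dy .$$
For a system, put $\bar\mu=\sum_j\mu(\sigma^j)$ and
$$m_e(\boldsymbol\sigma)=\frac{\bar\mu^2}{\sum_j\mu(\sigma^j)^2},\qquad V(\boldsymbol\sigma)=\frac{\sum_jD(\sigma^j)}{\pi^2\bar\mu^2},\qquad C_{n,k}=\frac1{\pi^2}\sup_\sigma\frac{D(\sigma)}{\mu(\sigma)^2}.$$
The effective size $m_e$ equals $m$ when all parts contribute equally, and is near $1$ when one part dominates. Let $\Theta_{m,M}=\{\boldsymbol\sigma:m_e(\boldsymbol\sigma)\ge M\}$. This class is scale invariant and imposes no fixed bounds on the rates.

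Denote the minimax risk over $\Theta_{m,M}$ by $\mathcal R_0(m,M)$. Write $\mathcal R_1$ and $\mathcal R_2$ for the minimax risks when, after selection, one or two further lifetimes are observed from each installed brand. We prove that, as $M\to\infty$ with $m\ge2M$,
$$\mathcal R_0=(C_{n,k}+o(1))\frac{\ln M}{M},\qquad \mathcal R_1\asymp\frac{\ln\ln M}{M},\qquad \mathcal R_2=O\Big(\frac1M\Big).\tag{1.1}$$
Near any array $\boldsymbol\tau$ with entries bounded away from $0$ and $\infty$, the local minimax risk is $(1+o(1))V(\boldsymbol\tau)\ln m$. For fixed $0<a<b$ and no further lifetimes, we also prove
$$\inf_\delta\sup_{\boldsymbol\sigma\in[a,b]^{mk}}R(\boldsymbol\sigma,\delta)\asymp\frac{\sqrt{\ln m}}{m}.\tag{1.2}$$

Several lines of earlier work bear on this problem. Vellaisamy and Sharma [10] gave an unbiased estimator of the selected gamma mean, so sums of selected means can be estimated without bias. Vellaisamy [9] studied the nonexistence of unbiased estimators after selection. Cohen and Sackrowitz [2] obtained unbiased estimators by Rao–Blackwellizing a second-stage sample, a device that we use for $\mathcal R_1$ and $\mathcal R_2$. Zhang [11] developed information bounds for sums of functions of observations and parameters. He showed that regular root-$m$ estimation in mixture models fails when no unbiased estimator exists. Gupta, Huang and Rusmevichientong [6] constructed bias corrections for large optimization problems with approximately Gaussian data.

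The closest work is that of Chen, Lei, Sudijono, Sun and Xie [1]. For $m$ Gaussian observations compared with fixed thresholds, they estimate the average payoff by smoothing Stein's identity with the sinc kernel. They obtain mean squared error of order $\sqrt{\ln m}/m$ and show that this order is minimax. Kim [8] proved related lower bounds for normal mixtures. Our estimators use the smoothing idea of [1]. Exact constants for sinc-type estimators are known for classes of analytic densities; see Golubev and Levit [5]. Those lower bounds do not apply here, because a perturbation must come from a positive distribution of hazard rates. To our knowledge, the exact constant and the $\ln\ln M$ law in (1.1), the local result, and (1.2) are new. No theorem of [7] is used.

Section 2 shows that the natural estimators are inconsistent. Lower bounds are proved in Section 3, and estimators attaining them are constructed in Section 4. Section 5 gives some numerical values, and Section 6 concludes.

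## 2. Some Inconsistency Results

For one part, let $p_\sigma$ be the density of $Y=(Y_1,\ldots,Y_k)$, and let $Y_{(1)}>\cdots>Y_{(k)}$ be the ordered values. Put
$$\lambda=\sigma_*=\min_i\sigma_i,\qquad U_{il}=\ln(Y_i/Y_l),\qquad \Delta=\ln(Y_{(1)}/Y_{(2)}),$$
where $*$ is a minimizing index. Give the hyperplane $\mathcal H_{il}=\{y:y_i=y_l\}$ the Lebesgue measure of the coordinates other than $y_l$. Let $A_{il}\subset\mathcal H_{il}$ be the set where the tied coordinates are the largest, and write
$$\mathcal T[f]=\sum_{i<l}\int_{A_{il}}f .$$
Thus $D(\sigma)=\mathcal T[p_\sigma/y_{(1)}]$.

We write $\|\cdot\|_p$ for the $L^p$ norm and $|\sigma|$ for the Euclidean norm. Positive constants $c,C$ depend only on $n,k$, and on $a,b$ when an interval $[a,b]$ is given.

**Lemma 2.1.** *For every $\sigma\in(0,\infty)^k$, the following hold.*

*I. We have*
$$\mu(\sigma)=E_\sigma\frac{n-1}{Y_{(1)}}+2\mathcal T[p_\sigma].\tag{2.1}$$

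*II. We have $\sigma_J\ge\lambda$, $\|\sigma_J\|_3\le C\lambda$, $\|1/Y_{(1)}\|_{5/2}\le C\lambda$, $\|Y_{(1)}\|_2\le C/\lambda$ and $D(\sigma)\le C\lambda^2$. In particular, $0<C_{n,k}<\infty$.*

*III. Let $c_1,\ldots,c_k\in[-2,1]$. Under the probability density proportional to $p_\sigma(y)\prod_i y_i^{c_i}$, each $U_{il}$ has a density bounded by $C$. So does each pair $(U_{il},U_{i'l'})$ with $\{i,l\}\ne\{i',l'\}$.*

**Proof:** I. The gamma density satisfies
$$\theta g(y;\theta)=\frac{n-1}{y}g(y;\theta)-\frac{\partial}{\partial y}g(y;\theta).\tag{2.2}$$
Apply this to the $i$th factor of $p_\sigma$, integrate over $y_i>\max_{l\ne i}y_l$, and sum over $i$. Each $A_{il}$ occurs twice in the boundary terms.

II. For $i\ne *$,
$$P(J=i)\le P(Y_*<Y_i)\le E(\lambda Y_i)^n/n!\le C(\lambda/\sigma_i)^n .$$
Since $n\ge3$, this bounds $\|\sigma_J\|_3$. The next two bounds follow from $Y_*\le Y_{(1)}\le\sum_iY_i$. In each term of $D$, one of the two indices, say $l$, differs from $*$. Since $yg(y;\sigma_l)\le C$, that term is at most $CEY_*^{-2}\le C\lambda^2$.

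III. Under the weighted law, the $Y_i$ are independent gamma variables with shapes in $[1,n+1]$. Their logarithms have densities bounded independently of the rates. For one ratio, condition on all coordinates except one of its two. For two ratios, choose from each an index not occurring in the other, and condition on the remaining coordinates. ∎

The estimators $\delta_{N1}$, $\delta_{N2}$ and $\delta_{ML}$ of [7] are $(n-2)/Y_{(1)}$, $(n-1)/Y_{(1)}$ and $n/Y_{(1)}$. We use the same names for their sums over the parts. The next theorem rests on the usual argument for the nonexistence of unbiased estimators; compare [9] and [11].

**Theorem 2.1.** *Let $v>0$ be a fixed measurable function with $E_\sigma v(Y)<\infty$ for all $\sigma$. Every nonempty open subset of $(0,\infty)^k$ contains a point $\sigma$ such that, for $\sigma^1=\cdots=\sigma^m=\sigma$,*
$$\liminf_{m\to\infty}R\Big(\boldsymbol\sigma,\sum_jv(Y^j)\Big)>0 .$$
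*For $\delta_{N2}$ this holds at every $\sigma$.*

**Proof:** The ratio of the estimator to $\Lambda$ tends almost surely to $E_\sigma v/\mu(\sigma)$. By Fatou's lemma, it suffices to find a point where this limit differs from $1$.

Suppose that $E_\sigma v=\mu(\sigma)$ on an open set. By (2.1) and uniqueness of Laplace transforms, the measure $\{v(y)-(n-1)/y_{(1)}\}\,dy$ would equal a nonzero measure carried by the sets $A_{il}$. This is impossible. For $\delta_{N2}$, (2.1) shows that the limit is always below $1$. ∎

## 3. Minimax Lower Bounds

Let $\boldsymbol\tau\in[a,b]^{mk}$. We use the neighbourhood
$$\mathcal N(\boldsymbol\tau)=\Big\{\boldsymbol\sigma:\ \sum_{j:\,\sigma^j\ne\tau^j}(1+|\sigma^j|^2)\le \frac{m}{\ln m}\Big\}.$$
Recall that $\mu(\sigma)\le|\sigma|$ and $D(\sigma)\le C|\sigma|^2$, and note that both functions are bounded below on $[a,b]^k$. Hence $\bar\mu$, $m_e$ and $V$ equal $1+o(1)$ times their values at $\boldsymbol\tau$, uniformly on $\mathcal N(\boldsymbol\tau)$.

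We first quote the van Trees inequality (Gill and Levit [4]). Let $z$ have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Suppose the likelihood is absolutely continuous in $z$, with centred score and Fisher information at most $\mathcal I$. Then every estimator $\hat z$ satisfies $E(\hat z-z)^2\ge(\mathcal I+\mathcal I_0)^{-1}$.

In the next lemma, $f_\sigma$ is the density of all the data from one part, with or without a further lifetime.

**Lemma 3.1.** *Fix $\epsilon>0$. For each $m$, let $\boldsymbol\tau\in[a,b]^{mk}$, and let $\nu_1,\ldots,\nu_m$ be signed measures of total mass zero on $(0,\infty)^k$ with*
$$\int(1+|\sigma|^2)\,d|\nu_j|\le m^{1/2-\epsilon}.$$
*Put $B=m^{-1}\sum_j\int\mu\,d\nu_j$. Suppose that $I\ge1$ satisfies*
$$\frac1m\sum_j\int\frac{(\int f_\sigma\,d\nu_j)^2}{f_{\tau^j}}\le I,\qquad \frac{B^2}{I}\to\infty .$$
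*Then*
$$\inf_\delta\sup_{\mathcal N(\boldsymbol\tau)}R(\boldsymbol\sigma,\delta)\ge(1-o(1))\frac{mB^2}{2I\,\bar\mu(\boldsymbol\tau)^2}.$$
*The supremum may be restricted to arrays with $\sigma^j\in\{\tau^j\}\cup\operatorname{supp}\nu_j$. The bound also holds after appending any number of parts with fixed rates that together add a constant in $[0,1]$ to $\Lambda$.*

**Proof:** Fix $\gamma>0$, and put $z_0=\gamma/\sqrt{mI}$ and $\rho=|B|\sqrt{m/I}$. Then $\sqrt m=o(\rho)$ and $\rho=o(m)$. Let $\langle\tau\rangle$ denote the unit mass at $\tau$, and let $\|\nu_j\|$ be the total mass of $|\nu_j|$. For large $m$ and $|z|\le z_0$,
$$Q_{j,z}=(1-z_0\|\nu_j\|)\langle\tau^j\rangle+z_0|\nu_j|+z\nu_j$$
is a probability measure, because $z_0\|\nu_j\|\le\gamma m^{-\epsilon}$.

Draw $z$ from the density $z_0^{-1}\cos^2(\pi z/(2z_0))$ on $[-z_0,z_0]$, whose information is $\pi^2/z_0^2$. Given $z$, draw the $\sigma^j$ independently from $Q_{j,z}$. The marginal density of the data from part $j$ is affine in $z$ and is at least $(1-\gamma m^{-\epsilon})f_{\tau^j}$. So the total information about $z$ is at most $(1+o(1))mI$.

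The function $\psi(z)=E(\Lambda\mid z)$ is affine with slope $mB$, and its range has length $2\gamma\rho$. Given an estimator $\delta$, let $\hat\psi$ be its projection onto this range. The van Trees inequality gives
$$E(\hat\psi-\psi(z))^2\ge\frac{(1-o(1))\rho^2}{1+\pi^2/\gamma^2}.\tag{3.1}$$

The moment assumption gives, uniformly in $z$,
$$\psi(z)=\bar\mu(\boldsymbol\tau)+o(m),\qquad \operatorname{Var}(\Lambda\mid z)=O(m).$$
It also shows that the sum defining $\mathcal N(\boldsymbol\tau)$ has expectation at most $2\gamma m^{1-\epsilon}$. Put $\rho'=(\rho\sqrt m)^{1/2}$, so that $\sqrt m=o(\rho')$ and $\rho'=o(\rho)$. By the inequalities of Markov and Chebyshev, the event
$$\mathcal G=\{\boldsymbol\sigma\in\mathcal N(\boldsymbol\tau),\ |\Lambda-\psi(z)|\le\rho'\}$$
has probability tending to one.

Let $d=\min(|\delta-\Lambda|,2\gamma\rho)$. On $\mathcal G$ we have $|\hat\psi-\psi(z)|\le d+\rho'$. Off $\mathcal G$ we have $|\hat\psi-\psi(z)|\le2\gamma\rho$. Thus (3.1) also holds with $E[d^2;\mathcal G]$ on the left.

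On $\mathcal G$, uniformly, $\Lambda=(1+o(1))\bar\mu(\boldsymbol\tau)$ and $d/\Lambda\to0$. The function $x-\ln x-1$ is monotone on each side of $1$, so the loss on $\mathcal G$ is at least $(1-o(1))d^2/(2\bar\mu(\boldsymbol\tau)^2)$. Its expectation over $\mathcal G$ is at most $\sup_{\mathcal N(\boldsymbol\tau)}R$. Let $m\to\infty$ and then $\gamma\to\infty$.

Appended parts carry no information about $z$ and shift $\Lambda$ and $\psi$ by the same bounded constant. The argument is therefore unchanged for them. ∎

The next lemma produces measures with a prescribed score. For a locally finite signed measure $\chi$ on $[0,\infty)^k$, put
$$\|\chi\|_*=\int(1+|v|^2)\prod_i(1+v_i)^{-n}\,|\chi|(dv).$$

**Lemma 3.2.** *I. Let $s(y)=\int e^{-v\cdot y}\chi(dv)$ with $\|\chi\|_*<\infty$, and let $\tau\in[a,b]^k$. There is a signed measure $\nu$ of mass zero, carried by $\{\tau\}\cup(\tau+\operatorname{supp}\chi)$, such that*
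$$\int(1+|\sigma|^2)\,d|\nu|\le C\|\chi\|_*,\qquad \int p_\sigma\,d\nu=(s-E_\tau s)p_\tau,$$
*and*
$$\int\mu\,d\nu=E_\tau\Big[s(Y)\Big(\frac{n-1}{Y_{(1)}}-\mu(\tau)\Big)\Big]+2\mathcal T[sp_\tau].\tag{3.2}$$

*II. Let $F(u)=\int_0^T\varphi(t)\cos(tu)\,dt$ with $|\varphi|\le1$, and let $P$ be a polynomial in $e^{-y_1},\ldots,e^{-y_k}$. Then*
$$s(y)=P(y)(y_iy_l)^{-1/2}F(\ln(y_i/y_l))$$
*has such a representation with $\|\chi\|_*\le C_Pe^{\pi T}$, where $C_P$ does not depend on $T$.*

**Proof:** I. Let $\nu^0$ be the image of $\prod_i(1+v_i/\tau_i)^{-n}\chi(dv)$ under $v\mapsto\tau+v$. Then $\int p_\sigma(y)\,d\nu^0=s(y)p_\tau(y)$ at every $y$, so $\nu^0$ has mass $E_\tau s$. Take $\nu=\nu^0-(E_\tau s)\langle\tau\rangle$. Integrating (2.1) gives (3.2). Fubini's theorem applies because both terms in (2.1) have nonnegative integrands and are at most $|\sigma|$.

II. Euler's integral and the identity $|\Gamma(\frac12+\mathrm it)|^2=\pi/\cosh(\pi t)$ give
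$$\frac{\cos(t\ln(y_i/y_l))}{\sqrt{y_iy_l}}=\frac{\cosh(\pi t)}{\pi}\int_0^\infty\!\!\int_0^\infty\frac{\cos(t\ln(v_i/v_l))}{\sqrt{v_iv_l}}\,e^{-v_iy_i-v_ly_l}\,dv_i\,dv_l .$$
For $P=1$, the measure $\chi$ therefore has a density in $(v_i,v_l)$ bounded in absolute value by $e^{\pi T}(v_iv_l)^{-1/2}$. The bound follows because $\int_0^\infty v^{-1/2}(1+v)^{2-n}dv<\infty$. Multiplication by $P$ forms a fixed linear combination of translates of $\chi$. ∎

For $T\ge2$, let $K(u)=\sin(Tu)/(\pi u)$. We shall use
$$K(0)=\int_{\mathbb R}K^2=\frac T\pi,\qquad |K(u)|\le\min(T,1/|u|).$$
If $U$, $U'$ and $(U,U')$ have bounded densities, the bound $|K|\le1+|K|1_{[-1,1]}$ gives
$$E|K(U)|=O(\ln T),\qquad E|K(U)K(U')|=O(\ln^2T).\tag{3.3}$$

**Theorem 3.1.** *For every sequence of arrays $\boldsymbol\tau\in[a,b]^{mk}$,*
$$\inf_\delta\sup_{\mathcal N(\boldsymbol\tau)}R(\boldsymbol\sigma,\delta)\ge(1-o(1))V(\boldsymbol\tau)\ln m .$$

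**Proof:** Fix a small $\eta>0$ and put $T=(1-\eta)\ln m/(2\pi)$. For $\tau\in[a,b]^k$ we have $p_\tau\le Cp_{(a,\ldots,a)}$. Polynomials are dense in $L^2$ of any finite measure on $[0,1]^{k-1}$. Hence there are polynomials $P_{il}$ in the variables $e^{-y_h}$, $h\ne l$, such that
$$\int_{\mathcal H_{il}}(P_{il}-1_{A_{il}})^2\,\frac{p_\tau}{y_i}\le\eta^2\qquad\text{for all }\tau\in[a,b]^k.\tag{3.4}$$
These functions are bounded and do not depend on $m$. Define
$$s=\sum_{i<l}s_{il},\qquad s_{il}(y)=P_{il}(y)(y_iy_l)^{-1/2}K(\ln(y_i/y_l)).$$
Let $\nu_j$ be the measure given by Lemma 3.2 at $\tau^j$. Since $e^{\pi T}=m^{(1-\eta)/2}$, the moment condition of Lemma 3.1 holds with $\epsilon=\eta/4$ for large $m$. The estimates below are uniform in $\tau\in[a,b]^k$. The constant in $O(\eta)$ does not depend on $\eta$, while the other error terms may.

First consider the information. We have $E_\tau s_{il}^2=\int K^2q_{il}$, where
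$$q_{il}(u)=E_\tau\big[P_{il}(Y)^2\,Y_i^{-1}g(Y_ie^{-u};\tau_l)\big]$$
is bounded and jointly continuous in $(u,\tau)$. The probability densities $\pi K^2/T$ concentrate at zero, and (3.4) gives $q_{il}(0)=\int_{A_{il}}p_\tau/y_i+O(\eta)$. The cross terms in $E_\tau s^2$ are $O(\ln^2T)$, by Lemma 2.1(III) and (3.3). Therefore
$$E_\tau s^2=\frac T\pi\{D(\tau)+O(\eta)+o(1)\}.\tag{3.5}$$

Next consider (3.2). Its first term is $O(\ln T)$ by (3.3). On $A_{il}$ we have $s_{il}=TP_{il}/(\pi y_i)$. On any other hyperplane $\mathcal H_{i'l'}$, the function $p_\tau$ is a product of $k-1$ gamma kernels, and $y_i,y_l$ correspond to two distinct factors. The argument of Lemma 2.1(III) then shows that $s_{il}$ contributes $O(\ln T)$ there. Using (3.4), we obtain
$$\int\mu\,d\nu=\frac{2T}\pi\{D(\tau)+O(\eta)+o(1)\}.\tag{3.6}$$

Since $D$ is bounded below on $[a,b]^k$, Lemma 3.1 with (3.5) and (3.6) gives the lower bound
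$$(1-O(\eta)-o(1))\,\frac{2T}{\pi}\,\frac{\sum_jD(\tau^j)}{\bar\mu(\boldsymbol\tau)^2}=(1-O(\eta)-o(1))V(\boldsymbol\tau)\ln m .$$
Let $m\to\infty$ and then $\eta\to0$. ∎

**Corollary 3.1.** *As $M\to\infty$ with $m\ge2M$, we have $\mathcal R_0(m,M)\ge(C_{n,k}-o(1))\ln M/M$.*

**Proof:** Fix $\tau\in(0,\infty)^k$ and $\eta\in(0,1)$. Apply Theorem 3.1 to $m'=\lceil(1+\eta)M\rceil$ parts with $\tau^j=\tau$. Append $m-m'$ parts whose rates all equal $1/m$, as Lemma 3.1 permits. The resulting arrays have effective size $(1+o(1))m'$, so they eventually belong to $\Theta_{m,M}$. Hence
$$\mathcal R_0\ge(1-o(1))\frac{D(\tau)}{\pi^2\mu(\tau)^2}\,\frac{\ln m'}{m'}.$$
Let $\eta\to0$ and take the supremum over $\tau$. ∎

The priors above give a few brands very large hazard rates. A bounded parameter space needs a different score.

**Theorem 3.2.** *For $0<a<b$ and large $m$, the minimax risk over $[a,b]^{mk}$ is at least $c\sqrt{\ln m}/m$.*

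**Proof:** Take every $\tau^j$ equal to $\tau=(a,\ldots,a)$. Put
$$N=\lfloor\tfrac15\ln m\rfloor,\qquad \beta=\min(b-a,a/2),\qquad \vartheta(y)=\arccos(e^{-\beta y/N}).$$
Writing $\vartheta_i=\vartheta(y_i)$, define
$$s(y)=\frac12+\sum_{h=1}^N\cos(h\vartheta_1)\cos(h\vartheta_2).$$
The function $\cos(h\vartheta(y))$ is the $h$th Chebyshev polynomial in $e^{-\beta y/N}$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^h$. So Lemma 3.2(I) applies with $\|\chi\|_*\le C9^N\le Cm^{0.44}$, and $\nu$ is carried by $[a,b]^k$.

Let $d_N(x)=\sin((N+\frac12)x)/(2\sin(x/2))$. Then
$$s=\tfrac12\{d_N(\vartheta_1-\vartheta_2)+d_N(\vartheta_1+\vartheta_2)\},\qquad |s|\le2\min(N,|\vartheta_1-\vartheta_2|^{-1}).$$
The density of $\vartheta(Y_1)$ at $\vartheta(y)$ is
$$\frac{g(y;a)}{\vartheta'(y)}\le g(y;a)\sqrt{2Ny/\beta}\;e^{\beta y/N}\le C\sqrt N .$$
Hence $E_\tau s^2\le CN^{3/2}$.

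Also $\sqrt N\vartheta(y)\to\sqrt{2\beta y}$. Thus $s/N$ tends boundedly to $1/2$ where $y_1=y_2$, and to $0$ elsewhere. By (3.2), $B/N\to\int_{A_{12}}p_\tau>0$. Lemma 3.1 with $I=CN^{3/2}$ gives the bound $c\sqrt N/m$. ∎

Now suppose that one further lifetime $Z$ is observed from the selected brand, so that $f_\sigma(y,z)=p_\sigma(y)\sigma_Je^{-\sigma_Jz}$. Let $\tilde Y$ be $Y$ with $Y_J$ replaced by $Y_J+Z$. Given $\tilde Y$, the variable $Y_J$ has density proportional to $y^{n-1}$ on $(\tilde Y_{(2)},\tilde Y_{(1)})$, so $\tilde Y$ is sufficient. Integrating out $Y_J$ shows that the density of $\tilde Y$ at $y$ is
$$\sigma_J\,\omega(y)\,p_\sigma(y),\qquad \omega(y)=\frac{y_{(1)}(1-e^{-n\Delta})}{n}\asymp y_{(1)}\min(1,\Delta),\tag{3.7}$$
where $J$ and $\Delta$ are computed from $y$.

**Theorem 3.3.** *For large $M$ and $m\ge2M$, we have $\mathcal R_1(m,M)\ge c\ln\ln M/M$.*

**Proof:** Use $m'=\lceil3M/2\rceil$ parts with $\tau=(1,\ldots,1)$, and append the others as in Corollary 3.1. Put $T=\ln m'/(4\pi)$ and
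$$F(u)=\int_1^T\frac{\cos(tu)}{t}\,dt,\qquad s(y)=(y_1y_2)^{-1/2}F(\ln(y_1/y_2)).$$
Then $F(0)=\ln T$ and $|F'(u)|\le\min(T,2/|u|)$. Plancherel's theorem gives $\int F^2\le\pi$. The measure $\nu$ of Lemma 3.2 satisfies the moment condition of Lemma 3.1.

In (3.2), the set $A_{12}$ contributes $2\ln T\int_{A_{12}}p_\tau/y_1$. Every other term is bounded by an integral of $|F|$ against a bounded density, and so is $O(1)$ by the Cauchy–Schwarz inequality. Thus $B\ge c\ln T$.

The likelihood ratio is
$$f_{\tau+v}/f_\tau=(1+v_J)\,e^{-v\cdot\tilde Y}\prod_i(1+v_i)^n .$$
So the score $\int f_\sigma\,d\nu/f_\tau$ is $(s-\partial_Js)(\tilde Y)$ minus its mean. By (3.7), its second moment is at most
$$2\int\{s^2+(\partial_Js)^2\}\,\omega\,p_\tau .$$
The term with $s^2$ is $O(1)$, by $\omega\le\sum_iy_i$ and Lemma 2.1(III). The derivative vanishes unless $J\in\{1,2\}$. On $\{J=1\}$ we have $u=\ln(y_1/y_2)\ge\Delta$, and therefore
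$$(\partial_1s)^2\omega\le y_1^{-2}y_2^{-1}\{F'(u)-F(u)/2\}^2\min(1,|u|).$$
By Lemma 2.1(III), the integral of this against $p_\tau$ is at most $C\ln T$. The case $J=2$ is symmetric. Lemma 3.1 with $I=C\ln T$ gives $\mathcal R_1\ge c\ln T/m'$. ∎

## 4. Improved Estimators

We smooth the selection indicator and then apply (2.2). For $T\ge2$ and $u\ne0$, put
$$r(u)=-\frac1\pi\int_T^\infty\frac{\sin(tu)}{t}\,dt=\int_0^uK-\frac12\operatorname{sgn}u,$$
$$w(u)=e^{-u^2},\qquad H(u)=1_{\{u>0\}}+w(u)r(u).$$
With $H(0)=1/2$, the function $H$ is continuous, and $H'=wK+w'r$ away from zero. For one part, define
$$\phi_i=\prod_{l\ne i}H(U_{il}),\qquad S_T=\sum_{i=1}^k\Big\{\frac{n-1}{Y_i}\phi_i+\frac{\partial\phi_i}{\partial Y_i}\Big\}.$$
The proposed estimator is
$$\delta^*_M=\max\Big\{\sum_{j=1}^mS_{T_M}(Y^j),\ \delta_{N2}\Big\},\qquad T_M=\frac{\ln M}{2\pi}+\frac{nk}{\pi}\ln\ln M .$$
It is positive and scale equivariant.

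**Lemma 4.1.** *Put $S^0=2K(\Delta)/Y_{(1)}$. For all $\sigma$ and $T\ge2$:*

*I. $|ES_T-\mu(\sigma)|\le C\lambda T^{nk}e^{-\pi T}$ and $\|S_T\|_{5/2}\le C\lambda T$.*

*II. $\|S_T-S^0\|_2^2\le C\lambda^2\ln T$.*

*III. $\|S^0\|_2^2\le(4T/\pi)D(\sigma)+C\lambda^2\ln T$.*

**Proof:** Let $\kappa(u)=\min(1,1/(T|u|))$. Then $|r|\le C\kappa$, $|K|\le T\kappa$ and $\int\kappa^2=4/T$. Each of $|H|$, $w$, $|w'|$ and $1_{\{u>0\}}$ is at most $C\min(1,e^u)$, and
$$\prod_{l\ne i}\min(1,e^{U_{il}})\le Y_i/Y_{(1)}.\tag{4.1}$$

I. By (4.1), $|S_T|\le CT/Y_{(1)}$, which gives the norm bound. By (2.2) and integration by parts, $ES_T=\sum_i\sigma_iE\phi_i$. Replacing the factors of $\phi_i$ by indicators one at a time gives
$$\phi_i-1_{\{J=i\}}=\sum_{l\ne i}w(U_{il})r(U_{il})\Phi_{il},$$
where $\Phi_{il}$ is a product over $h\ne i,l$ of factors $H(U_{ih})$ or $1_{\{U_{ih}>0\}}$.

The vector $(U_{ih})_{h\ne i}$ has density
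$$\frac{\Gamma(nk)}{\Gamma(n)^k}\,\frac{\prod_{h\ne i}x_h^n}{(1+\sum_{h\ne i}x_h)^{nk}},\qquad x_h=\frac{\sigma_h}{\sigma_i}e^{-u_h}.$$
Keep the coordinates other than $u_l$ fixed and real, so that $\Phi_{il}$ is constant. The density is holomorphic in $|\operatorname{Im}u_l|<\pi$. For $x,x'>0$ and $0\le\alpha<\pi$,
$$|x+x'e^{-\mathrm i\alpha}|\ge(x+x')\cos(\alpha/2).$$
Hence replacing $u_l$ by $u_l+\mathrm i\alpha$ multiplies the modulus of the density by at most $(\cos(\alpha/2))^{-nk}$. It multiplies the modulus of $w$ by $e^{\alpha^2}$.

Move the line of integration in $u_l$ to height $\alpha=\pi-1/T$. For $t>0$, using (4.1), we get
$$\big|E[e^{\mathrm itU_{il}}w(U_{il})\Phi_{il}]\big|\le CT^{nk}e^{-\alpha t}E[Y_i/Y_{(1)}].$$
Moreover, $\sigma_iE[Y_i/Y_{(1)}]\le\|\sigma_iY_i\|_2\|1/Y_{(1)}\|_2\le C\lambda$. Take imaginary parts and integrate against $dt/t$ over $(T,\infty)$. The interchange with the expectation is valid because the partial integrals defining $r$ are uniformly bounded. Since $\alpha T=\pi T-1$, the bias bound follows.

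II. We use Lemma 2.1(III) with the weight $Y_*^{-2}\ge Y_{(1)}^{-2}$, whose expectation is $C\lambda^2$. By (4.1),
$$S_T=\sum_{i\ne l}Y_i^{-1}(wK)(U_{il})\prod_{h\ne i,l}H(U_{ih})+O(1/Y_{(1)}).$$
Replace the factors $H(U_{ih})$ by $1_{\{U_{ih}>0\}}$, one at a time. Each error is at most $CY_{(1)}^{-1}T\kappa(U_{il})\kappa(U_{ih})$. Its squared $L^2$ norm is at most $C\lambda^2T^2(\int\kappa^2)^2\le C\lambda^2$.

Next, in the term $(i,l)$, discard the event that $0<U_{ih}<U_{il}$ for some $h$. The discarded portion vanishes unless $Y_i=Y_{(1)}$, so its squared norm is at most
$$C\lambda^2\int_0^\infty u\,w(u)^2K(u)^2\,du\le C\lambda^2\ln T .$$
The term $(i,l)$ now survives only when $Y_i$ and $Y_l$ are the two largest observations. The remaining sum is
$$Y_{(1)}^{-1}(1+e^\Delta)w(\Delta)K(\Delta).$$
It differs from $S^0$ by $O(1/Y_{(1)})$, because $|(1+e^\Delta)w(\Delta)-2|\le C\Delta$.

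III. The density of $\Delta$ under the measure $Y_{(1)}^{-2}dP$ is
$$q(u)=\sum_{i\ne l}\int_0^\infty\frac{g(ye^u;\sigma_i)}{ye^u}\,g(y;\sigma_l)\prod_{h\ne i,l}G(y;\sigma_h)\,dy,\qquad u\ge0 .$$
Here $q(0)=2D(\sigma)$ and $q(u)\le e^{(n-2)u}q(0)$. Lemma 2.1(III) also gives $q\le C\lambda^2$. Hence $q(u)\le2D(\sigma)+C\lambda^2\min(u,1)$. Substitute this into $\|S^0\|_2^2=4\int_0^\infty K^2q$ and use $\int_0^\infty K^2=T/(2\pi)$. ∎

The next lemma converts moment bounds for one part into an entropy risk bound for the system.

**Lemma 4.2.** *Let $S$ be a statistic of the data from one part such that, for all $\sigma$,*
$$|ES-\mu(\sigma)|\le C\lambda M^{-1/2},\qquad \|S\|_{5/2}\le C\lambda\ln M .$$
*Let $S^j$ be its value for part $j$, and put $\delta=\max(\sum_jS^j,\delta_{N2})$. For large $M$ and all $\boldsymbol\sigma\in\Theta_{m,M}$,*
$$\sqrt{2R(\boldsymbol\sigma,\delta)}\le\frac1{\bar\mu}\Big(\sum_j\|S^j\|_2^2\Big)^{1/2}+\frac{C}{\sqrt M}.$$

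**Proof:** Let $p=5/2$ and $\lambda_j=\min_i\sigma_i^j$. By Lemma 2.1(II),
$$\sum_j\lambda_j^2\le\bar\mu^2/M,\qquad c\bar\mu\le\sum_j\lambda_j\le\min(\Lambda,\bar\mu).$$
For independent centred variables $\xi_j$, the Marcinkiewicz–Zygmund inequality (see [3]) and Minkowski's inequality give $\|\sum_j\xi_j\|_p\le C(\sum_j\|\xi_j\|_p^2)^{1/2}$. Therefore
$$\|\Lambda-\bar\mu\|_p+\|\delta_{N2}-E\delta_{N2}\|_p\le\frac{C\bar\mu}{\sqrt M},\qquad \Big\|\sum_jS^j-\bar\mu\Big\|_p\le\frac{C\bar\mu\ln M}{\sqrt M}.$$
By (2.1), $E\delta_{N2}\le\bar\mu$. It follows that
$$|\delta-\bar\mu|\le\Big|\sum_jS^j-\bar\mu\Big|+|\delta_{N2}-E\delta_{N2}|.$$
Put $\xi=(\delta-\Lambda)/\bar\mu$ and $\zeta=(\Lambda-\bar\mu)/\bar\mu$. Independence and the bounds above give
$$\|\xi\|_2\le\frac1{\bar\mu}\Big(\sum_j\|S^j\|_2^2\Big)^{1/2}+\frac C{\sqrt M},\qquad \epsilon_M:=E(|\xi|^p+|\zeta|^p)\le\frac{C(\ln M)^{5/2}}{M^{5/4}}.$$

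Let $x=\delta/\Lambda=1+\xi/(1+\zeta)$. Since $1+\zeta\ge c$, we have $(1+\zeta)^{-2}\le1+C|\zeta|^{1/2}$. On $\{x\ge1/2\}$, it follows that
$$x-\ln x-1\le\tfrac12(x-1)^2+C|x-1|^p\le\tfrac12\xi^2+C(|\xi|^p+|\zeta|^p).$$

The event $\{x<1/2\}$ has probability at most $C\epsilon_M$. On it, the loss is at most $\ln(1/x)\le10(\Lambda/\delta_{N2})^{1/10}$. The Cauchy–Schwarz inequality gives
$$\frac1{\delta_{N2}}\le\frac{\sum_j\lambda_j^2Y^j_{(1)}}{(\sum_j\lambda_j)^2}.$$
Hence $\|1/\delta_{N2}\|_2\le C/\bar\mu$ and $E(\Lambda/\delta_{N2})\le C$. By Hölder's inequality, this event contributes at most $C\epsilon_M^{9/10}=o(1/M)$ to the risk. Thus $R\le\frac12\|\xi\|_2^2+o(1/M)$, uniformly on $\Theta_{m,M}$. ∎

**Theorem 4.1.** *For large $M$, every $m$ and every $\boldsymbol\sigma\in\Theta_{m,M}$,*
$$\sqrt{R(\boldsymbol\sigma,\delta^*_M)}\le\sqrt{V(\boldsymbol\sigma)\ln M}+C\sqrt{\frac{\ln\ln M}{M}}.$$
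*Consequently, as $M\to\infty$ with $m\ge2M$,*
$$\mathcal R_0(m,M)=(C_{n,k}+o(1))\frac{\ln M}{M},$$
*and $\delta_M^*$ is asymptotically minimax.*

**Proof:** For $T=T_M$ we have $T^{nk}e^{-\pi T}\le CM^{-1/2}$. So Lemma 4.1(I) verifies the conditions of Lemma 4.2. Parts II and III, with Minkowski's inequality, give
$$\Big(\sum_j\|S_T(Y^j)\|_2^2\Big)^{1/2}\le\Big(\frac{4T}{\pi}\sum_jD(\sigma^j)\Big)^{1/2}+C\bar\mu\sqrt{\frac{\ln T}{M}}.$$
Hence
$$\sqrt R\le\sqrt{2\pi TV(\boldsymbol\sigma)}+C\sqrt{\ln T/M}.\tag{4.2}$$
Now use $2\pi T=\ln M+2nk\ln\ln M$ and $V(\boldsymbol\sigma)\le C_{n,k}/M$. Corollary 3.1 supplies the matching lower bound. ∎

**Corollary 4.1.** *For every $0<a<b$ and every sequence $\boldsymbol\tau\in[a,b]^{mk}$,*
$$\inf_\delta\sup_{\mathcal N(\boldsymbol\tau)}R(\boldsymbol\sigma,\delta)\sim\sup_{\mathcal N(\boldsymbol\tau)}R(\boldsymbol\sigma,\delta_m^*)\sim V(\boldsymbol\tau)\ln m .$$

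**Proof:** For large $m$, we have $\mathcal N(\boldsymbol\tau)\subset\Theta_{m,cm}$. The derivation of (4.2) applies with $T=T_m$ and $M=cm$. Combine it with Theorem 3.1. ∎

**Remark 4.1.** The estimator $\delta_m^*$ does not depend on $\boldsymbol\tau$, $a$ or $b$. To first order, it therefore matches the best estimator that is told the true rates of all but an unknown, vanishing fraction of the parts.

For bounded rates, it is better to smooth on the scale of $\sqrt{Y_i}$.

**Theorem 4.2.** *Relation (1.2) holds.*

**Proof:** By Theorem 3.2, only the upper bound remains. Put $T=2\sqrt{b\ln m}$, $X_i=\sqrt{Y_i}$ and $t_i=\max_{l\ne i}X_l$. For $x,t>0$, define
$$\phi(x,t)=\int_0^x\{K(u-t)+K(u+t)\}\,du .$$
For $x\ne t$ this equals $1_{\{x>t\}}+r(x-t)+r(x+t)$. Let
$$S=\sum_i\Big\{\frac{n-1}{Y_i}\phi(X_i,t_i)+\frac{K(X_i-t_i)+K(X_i+t_i)}{2X_i}\Big\}.$$
By (2.2), $ES=\sum_i\sigma_iE\phi(X_i,t_i)$.

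The density of $X_i$ is $f(x)=2\sigma_i^nx^{2n-1}e^{-\sigma_ix^2}/\Gamma(n)$. This formula defines an odd function on $\mathbb R$. Its Fourier transform is a polynomial times $e^{-u^2/(4\sigma_i)}$, so $|\hat f(u)|\le Ce^{-u^2/(8b)}$. Since $r$ is also odd,
$$|E\phi(X_i,t)-P(X_i>t)|=\Big|\int_{\mathbb R}r(x-t)f(x)\,dx\Big|\le\frac1\pi\int_T^\infty\frac{|\hat f(u)|}{u}\,du\le\frac C{\sqrt m}.$$
As $t_i$ is independent of $X_i$, we obtain $|ES-\mu(\sigma)|\le Cm^{-1/2}$.

Both $\phi$ and $f(x)/x^2$ are bounded, so $ES^2\le C+C\int K^2\le CT$. Thus $E(\sum_jS^j-\Lambda)^2\le CmT$. Let $\delta$ be the projection of $\sum_jS^j$ onto $[ma,mb]$, an interval that contains $\Lambda$. Its loss is at most $C(\delta-\Lambda)^2/m^2$, so its risk is at most $CT/m$. ∎

**Theorem 4.3.** *As $M\to\infty$ with $m\ge2M$, we have $\mathcal R_1\asymp\ln\ln M/M$ and $\mathcal R_2=O(1/M)$.*

**Proof:** With one further lifetime, take $T=T_M$ and $S=E(S_T\mid\tilde Y)$. This is a statistic because $\tilde Y$ is sufficient. By Jensen's inequality it satisfies the conditions of Lemma 4.2. The conditional density stated before (3.7) gives
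$$E(S^0\mid\tilde Y=y)=\frac{2}{\omega(y)}\int_0^{\Delta}K(u)e^{(n-1)(u-\Delta)}\,du,$$
where $\Delta$ is computed from $y$. By the second mean value theorem, the integral is at most $C\min(1,T\Delta)$ in absolute value. So (3.7) gives
$$\|E(S^0\mid\tilde Y)\|_2^2\le C\,E_\sigma\Big[\frac{\sigma_J}{Y_{(1)}}\,\frac{\min(1,T\Delta)^2}{\min(1,\Delta)}\Big].$$
Now $\sigma_J/Y_{(1)}\le\sum_i\sigma_iY_iY_*^{-2}$, and each summand has expectation at most $C\lambda^2$. By Lemma 2.1(III), the right side is at most
$$C\lambda^2\Big(1+\int_0^1\min(1,Tu)^2\,\frac{du}{u}\Big)\le C\lambda^2\ln T .$$
Together with Lemma 4.1(II), this gives $\|S\|_2^2\le C\lambda^2\ln T$. Lemma 4.2 yields $\mathcal R_1\le C\ln\ln M/M$, and Theorem 3.3 gives the reverse bound.

With two further lifetimes $Z_1,Z_2$, put $W=Y_J+Z_1+Z_2$ and $t=Y_{(2)}$. Condition on $J$ and the unselected totals. Then $W$ has density proportional to $e^{-\sigma_Jx}\Psi(x)$ on $x>t$, where
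$$\Psi(x)=\int_t^x(x-y)y^{n-1}\,dy .$$
Integration by parts shows that $S=\Psi'(W)/\Psi(W)$ has conditional mean $\sigma_J$. The bounds
$$\Psi'(x)\le(x-t)x^{n-1},\qquad \Psi(x)\ge\tfrac18(x-t)^2(x/2)^{n-1}$$
give $0<S\le C/(W-t)$.

The conditional density of $Y_J-t$ is proportional to $(t+x)^{n-1}e^{-\sigma_Jx}$. So $Y_J-t$ is stochastically larger than an exponential variable with rate $\sigma_J$. Hence $\sigma_J(W-t)$ is stochastically larger than a gamma variable with shape $3$ and rate $1$. It follows that $\|S\|_{5/2}\le C\|\sigma_J\|_{5/2}\le C\lambda$. Lemma 4.2 gives $\mathcal R_2\le C/M$. ∎

## 5. Numerical Comparisons

Take $k=2$ and let all hazard rates be equal. Put $\theta_n=4^{1-n}\binom{2n-2}{n-1}$. From (2.1) and the definition of $D$,
$$\frac{\delta_{N2}}{\Lambda}\to1-\theta_n\quad\text{almost surely},\qquad mV=\frac{\theta_n}{2(n-1)\pi^2}.$$
Table 5.1 evaluates these formulas. It gives the almost sure limits of the losses of the natural estimators, and the coefficient of $\ln m/m$ in the local minimax risk.

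**Table 5.1**

| $n$ | $\theta_n$ | loss of $\delta_{N1}$ | loss of $\delta_{N2}$ | loss of $\delta_{ML}$ | $mV$ |
|---|---|---|---|---|---|
| 3 | 0.3750 | 0.4757 | 0.0950 | 0.0020 | 0.00950 |
| 5 | 0.2734 | 0.1520 | 0.0460 | 0.0045 | 0.00346 |
| 8 | 0.2095 | 0.0668 | 0.0256 | 0.0050 | 0.00152 |

Two points may be noted.

(i) With two brands and five tests per brand, $\delta_{N2}$ understates the hazard rate of a large system by about 27 percent.

(ii) The coefficient of the unavoidable logarithm is small. Lower-order terms will therefore matter at realistic system sizes, and the last column should not be used to approximate a finite-sample risk.

## 6. Conclusion

We have studied the hazard rate of a series system whose parts are selected by life tests. No fixed estimator for one part gives a consistent estimator for all such systems when summed. A correction concentrated on near-ties does, and it attains the exact first-order minimax risk, both globally and locally. The factor by which the risk exceeds the parametric order is $\ln M$ in general and $\sqrt{\ln m}$ for bounded rates. It falls to $\ln\ln M$ after one further lifetime per part, and is bounded after two. The exact constants for bounded rates and for one further lifetime are not determined here, and the case $n\le2$ is not treated.
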